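\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=26mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{example}{Example}

\newcommand{\W}{\mathcal{W}_k}
\newcommand{\X}{\mathscr{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\title{Label shift quantification with feedback: the price of dropping independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study label shift quantification when each label of the test sample may depend arbitrarily on all earlier labels and covariates. The target is the vector of realized label frequencies. With $k$ labels and $n$ observations, the Maximum Likelihood Estimator (MLE) has squared Hellinger error at most of order $k\log\log(n/k)/n$, whatever the conditional distributions, and no estimator does better in the worst case. The upper bound is uniform in time and is robust to misspecification, miscalibration and adversarial contamination. The iterated logarithm disappears when the labels do not react to the covariates. For the $\ell_1$-loss, feedback leaves the minimax rate unchanged, but the MLE loses an iterated logarithm in the worst case if and only if $k\geq3$.
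\end{abstract}

\section{Introduction}

Label shift describes how a label produces covariates, and says nothing about how the labels themselves arise. Guarantees for maximum likelihood nevertheless assume that the test observations are independent. This is doubtful even in the epidemic scenario that is commonly used to motivate the subject \cite{lipton,lecestre}.

\begin{example}
A clinic records the symptoms of $n$ successive patients during an outbreak. The clinical picture of each disease is known and does not change. However, carriers without symptoms go on infecting others, while patients with symptoms trigger the screening of their contacts. The disease of the next patient therefore depends on the diseases and the symptoms of the previous ones. The process need not be stationary or mixing, and there is no fixed prevalence to estimate. The clinic still wants to know what fraction of its $n$ patients had each disease.
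\end{example}

Formally, labels $Y_t\in[k]:=\{1,\dots,k\}$ and covariates $X_t$ are generated in the order $Y_1,X_1,Y_2,X_2,\dots$ Given everything that precedes it, $X_t$ has distribution $Q^*_{Y_t}$. The rule that generates $Y_t$ from the past is arbitrary, and we speak of \emph{feedback}. Only the covariates are observed. The target is
\[ \beta^*_n:=\left(n^{-1}\#\{t\leq n:Y_t=i\}\right)_{i\in[k]}, \]
a random element of the simplex $\W$ of probability vectors. We ask how accurately $\beta^*_n$ can be estimated, and whether Maximum Likelihood Label Shift (MLLS), whose likelihood is now wrong, remains a good method.

MLLS goes back to Saerens \emph{et al.} \cite{saerens}. For i.i.d.\ data, Garg \emph{et al.} \cite{garg} proved its consistency for calibrated predictors, and Dalalyan and Sebbar \cite{dalalyan} analyzed the MLE of mixture weights under boundedness conditions. Our starting point is the work of Lecestre \cite{lecestre}. Using the fact that the MLE is a $\rho$-estimator \cite{baraud}, that paper proves a robust bound of order $k\log(n/k)/n$ for independent observations, and leaves adversarial contamination for future work. Compton \emph{et al.} \cite{compton} have since shown that a Birg\'e--Le Cam tournament achieves the squared Hellinger rate $k/n$ for i.i.d.\ data from any mixture of $k$ known distributions. None of these results allows feedback. Work on online label shift \cite{wu,baby} allows the label distribution to drift, but relies on unbiased confusion matrix estimates and studies prediction regret. Tests between convex sets of distributions are known to withstand an adaptive adversary \cite{brandao}.

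Adaptive sampling is better understood when the design is observed. In multi-armed bandits it costs an iterated logarithm per arm \cite{kaufmann,shin}, while in linear regression it can cost a full logarithm \cite{lattimore}. In our problem the design, that is, the sequence of labels, is hidden and is itself the object of estimation.

We determine the price of feedback up to universal constants. The table gives the worst-case order of the risk for large $n/k$. The first row is the squared Hellinger distance between the fitted mixture and the mixture with weights $\beta^*_n$. The second is the squared $\ell_1$-error on the weights, for well separated conditional distributions ($\Delta^*\geq1/4$ in the notation of (\ref{eq:delta})).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
loss & no feedback (minimax and MLE) & feedback, minimax & feedback, MLE\\ \hline
$h^2$ & $k/n$ & $k\log\log(n/k)/n$ & $k\log\log(n/k)/n$\\ \hline
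$\|\cdot\|_1^2$ & $k/n$ & $k/n$ & $1/n$ if $k=2$\\
 & & & $k\log\log(n/k)/n$ if $k\geq3$
\end{tabular}
\end{center}
Our main result, Theorem \ref{th:main}, is a deviation bound for the MLE that holds for an arbitrary stochastic process and under adversarial contamination. It shows that dependence costs at most the information needed to describe the \emph{orders of magnitude} of the $k$ label counts.

\section{Statistical framework}

Let $(X_t)_{t\geq1}$ take values in a measurable space $\X$ and be adapted to a filtration $(\mathcal{F}_t)_{t\geq0}$. We only require that $X_t$ has a regular conditional distribution $P_t$ given $\mathcal{F}_{t-1}$, and we set
\[ \overline{P}_n:=\frac1n\sum_{t=1}^nP_t. \]
This is a random probability distribution. The case of main interest is the following one.

\begin{assumption}\label{hyp:feedback}
There are distributions $Q^*_1,\dots,Q^*_k$, with $k\geq2$, and $\mathcal{F}_{t-1}$-measurable labels $Y_t\in[k]$ such that $P_t=Q^*_{Y_t}$ for all $t$.
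\end{assumption}

The model of the introduction corresponds to taking for $\mathcal{F}_{t-1}$ the $\sigma$-algebra generated by $Y_1,X_1,\dots,X_{t-1},Y_t$. Under Assumption \ref{hyp:feedback} we have $\overline{P}_n=\sum_i\beta^*_{n,i}Q^*_i$. We say that there is \emph{no feedback} if, conditionally on $(Y_1,\dots,Y_n)$, the variables $X_1,\dots,X_n$ are independent with distributions $Q^*_{Y_1},\dots,Q^*_{Y_n}$. The labels may then still depend on each other in any way.

As in \cite{lecestre}, the training data may be summarized in two ways.
\begin{itemize}
\item \textbf{Setting A.} We have distributions $Q_1,\dots,Q_k$ that equal or approximate $Q^*_1,\dots,Q^*_k$.
\item \textbf{Setting B.} We have a predictor $f:\X\to\W$ and the source label distribution $\alpha$.
\end{itemize}
These objects are treated as deterministic. We write $h^2(P,Q)=\frac12\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2$ for the squared Hellinger distance, $P(g)$ for the integral of $g$ under $P$, $\N=\{0,1,\dots\}$ and $\one=(1,\dots,1)$. The letters $c$ and $C$ denote positive universal constants. Estimators are assumed measurable whenever we take an expectation.

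\section{Label shift quantification in Setting A}\label{sec:A}

\subsection{The estimator}

Let $q_1,\dots,q_k$ be finite densities of $Q_1,\dots,Q_k$ with respect to a measure $\mu$, and let $\X_0=\{q_1+\dots+q_k>0\}$. For a real or complex vector $u$ we write $p_u=\sum_iu_iq_i$, and for $u\in\R_+^k$ we write $P_u=\sum_iu_iQ_i$. The log-likelihood of $\mathbf{x}\in\X^n$ is
\[ \ell(\mathbf{x},\beta):=\sum_{t\leq n:\ x_t\in\X_0}\log p_\beta(x_t),\qquad\beta\in\W. \]
Since points outside $\X_0$ are discarded, its maximum is finite and attained.

\begin{definition}
Let $m,\tau\geq0$. A vector $\hat\beta\in\W$ is an \emph{$(m,\tau)$-MLE} at time $n$ if there is $\mathbf{x}\in\X^n$, differing from $(X_1,\dots,X_n)$ in at most $m$ positions, such that $\ell(\mathbf{x},\hat\beta)\geq\max_{\beta\in\W}\ell(\mathbf{x},\beta)-\tau$. An \emph{MLE} is a $(0,0)$-MLE.
\end{definition}

The parameter $m$ accounts for an adversary who sees the whole sample and then replaces $m$ points. The parameter $\tau$ accounts for stopping the EM algorithm early. The statistician needs to know neither. To pass from mixtures to weights we use the separation constant of \cite[Lemma 3.3]{lecestre}, which can be written as
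\begin{equation}\label{eq:delta}
\Delta^*:=\inf\left\{\frac{\int|p_v|\dmu}{\|v\|_1}:\ v\in\R^k\setminus\{0\},\ \sum_{i=1}^kv_i=0\right\}.
\end{equation}
It is positive when $Q_1,\dots,Q_k$ are linearly independent. Since the total variation distance is at most $\sqrt2\,h$,
\begin{equation}\label{eq:l1h}
(\Delta^*)^2\|\beta-\beta'\|_1^2\leq8h^2(P_\beta,P_{\beta'})\qquad\text{for all }\beta,\beta'\in\W.
\end{equation}

\subsection{Results}

The orders of magnitude of a vector $w\in(0,\infty)^k$ are recorded by
\[ \sigma(w):=(\lfloor\log_2w_i\rfloor)_{i\in[k]}\in\mathbb{Z}^k. \]

\begin{theorem}\label{th:main}
Let $\pi$ be a probability distribution on $\N^k$ and let $\xi>0$. On an event of probability at least $1-e^{-\xi}$, for all $n\geq1$, all $m,\tau\geq0$, every $(m,\tau)$-MLE $\hat\beta$ at time $n$ and all $\beta\in\W$,
\[ h^2(P_\beta,P_{\hat\beta})\leq1312\,h^2(\overline{P}_n,P_\beta)+\frac{64m+32\tau}{n}+\frac{2^{16}}{n}\left(16k+\log\frac{1}{\pi(\sigma(\one+n\beta))}+\xi\right). \]
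\end{theorem}

Section \ref{sec:proof_main} contains the proof, in which we made no attempt to optimize the constants. Assumption \ref{hyp:feedback} is not needed. Because the bound is uniform in $\beta$, it applies to random vectors such as $\beta^*_n$.

For independent data and a fixed $\beta$, one can take a Dirac mass for $\pi$. Since $h^2(\overline{P}_n,P_\beta)\leq n^{-1}\sum_th^2(P_t,P_\beta)$ by convexity, this gives the first bound of \cite[Theorem 3.4]{lecestre} for the MLE, without its logarithmic factor and under adversarial contamination. Averaging inside the distance is essential for our purpose. If half of the labels equal 1 and the others equal 2, then $n^{-1}\sum_th^2(P_t,P_\beta)\geq h^2(Q^*_1,Q^*_2)/4$ for every $\beta$, whereas $h(\overline{P}_n,P_{\beta^*_n})=0$ in the well-specified case.

To state the consequences for label shift, let
\[ L(x):=\log\left(2+\log_2(1+x)\right),\qquad x\geq0. \]
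This function is concave, exceeds 1 on $[1,\infty)$, and is equivalent to $\log\log x$ at infinity.

\begin{coro}\label{coro:A}
Let Assumption \ref{hyp:feedback} hold and let $\xi>0$.
\begin{enumerate}
\item With probability at least $1-e^{-\xi}$, for all $n\geq k$ and every $(m,\tau)$-MLE $\hat\beta$ at time $n$,
\begin{equation}\label{eq:coro}
h^2(P_{\beta^*_n},P_{\hat\beta})\leq C\left(\sum_{i=1}^k\beta^*_{n,i}h^2(Q_i,Q^*_i)+\frac{m+\tau+kL(n/k)+\xi}{n}\right).
\end{equation}
\item If $n$ is fixed and there is no feedback, (\ref{eq:coro}) holds with $L(n/k)$ replaced by $1$, with probability at least $1-e^{-\xi}$.
\item If $Q_i=Q^*_i$ for all $i$ and $\hat\beta$ is an MLE, then
\[ \E\,h^2(P_{\beta^*_n},P_{\hat\beta})\leq C\,\frac{k+\mathrm{Ent}\left(\sigma(\one+n\beta^*_n)\right)}{n}, \]
where $\mathrm{Ent}$ is the Shannon entropy.
\end{enumerate}
\end{coro}

The proof is in Section \ref{sec:proof_coro}. By (\ref{eq:l1h}), the same bounds hold for $(\Delta^*)^2\|\hat\beta-\beta^*_n\|_1^2$. The third claim locates the cost of feedback in the classes that may become rare. For instance, if all frequencies are almost surely at least $\epsilon$, each coordinate of $\sigma(\one+n\beta^*_n)$ takes at most $2+\log_2(1/\epsilon)$ values, so the entropy is bounded independently of $n$.

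Let us describe the proof of Theorem \ref{th:main}. As usual for convex models \cite{geer}, the error is controlled by the fluctuations of ratios $p_v/p_w$. Under feedback the denominator is not known in advance, and a union bound over all count vectors would cost $k\log(n/k)$. We use instead the method of mixtures \cite{robbins}, with a mixing distribution on \emph{complex} denominators. By the mean value property, $1/p_w$ is exactly the average of $1/p_z$ over a polydisc around $w$ whose radii are comparable to the coordinates of $w$. All denominators with the same $\sigma(w)$ are then handled together at cost $O(k)$. Unbiased smoothing of this kind is familiar for linear functionals \cite{catoni}, and the comparison of volumes follows \cite{blum}. A second step removes the dependence on the orders of magnitude of $\hat\beta$ by means of the analytic center of a Hellinger ball. It is close in spirit to the ratio covers of \cite{compton}.

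\subsection{Optimality}

In this section $Q_i=Q^*_i$ for all $i$. The iterated logarithm is unavoidable in a simple version of our example, with one healthy class and $k-1$ diseases, each of which produces its own symptom half of the time.

\begin{theorem}\label{th:lower}
Let $n\geq k\geq2$, $\X=[k]$ and $Q_i=(\delta_1+\delta_i)/2$, so that $\Delta^*=1/2$.
\begin{enumerate}
\item There is a process satisfying Assumption \ref{hyp:feedback} for which every estimator $\tilde\beta=\tilde\beta(X_1,\dots,X_n)$ with values in $\W$ satisfies
\[ \E\,h^2(P_{\beta^*_n},P_{\tilde\beta})\geq c\,\frac{kL(n/k)}{n}. \]
\item There is a process without feedback for which every estimator satisfies $\E\|\tilde\beta-\beta^*_n\|_1\geq c\sqrt{k/n}$.
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec:proof_lower}. The estimator may use the order of the observations and may know the rule that generates the labels. The MLE uses neither, and is still minimax optimal in Hellinger distance. For the $\ell_1$-loss the conclusion is different.

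\begin{theorem}\label{th:l1}
\begin{enumerate}
\item For all $Q_1,\dots,Q_k$ there is an estimator $\tilde\beta$ such that, under Assumption \ref{hyp:feedback} and for all $\xi>0$,
\[ (\Delta^*)^2\|\tilde\beta-\beta^*_n\|_1^2\leq32\,\frac{k\log5+\xi}{n} \]
with probability at least $1-e^{-\xi}$.
\item If $k=2$, then under Assumption \ref{hyp:feedback} every MLE satisfies $(\Delta^*)^2\,\E\|\hat\beta-\beta^*_n\|_1^2\leq C/n$.
\item If $k\geq3$ and $n\geq Ck$, there are distributions $Q_1,\dots,Q_k$, depending on $n$, with $\Delta^*\geq1/4$, and a process satisfying Assumption \ref{hyp:feedback}, for which every MLE satisfies
\[ \E\|\hat\beta-\beta^*_n\|_1\geq c\sqrt{kL(n/k)/n}. \]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proof_l1}. The first claim is a routine adaptation of minimum distance estimation \cite{yatracos}, included for comparison. That estimator matches features chosen in advance, whereas the MLE weights each region of $\X$ according to how noisy it is under the fitted mixture. With three labels, feedback can exploit these weights. The process first looks for a region with an unusually large count. It then sends just enough observations from two rare classes to drown out the comparable regions on either side of it.

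\section{Label shift quantification in Setting B}\label{sec:B}

\subsection{Preliminaries}

Let $(X,Y)$ follow the source distribution, so that $\mathbb{P}(Y=i)=\alpha_i>0$ and $X\sim Q^*_i$ given $Y=i$. We assume that $\E f_i(X)=\alpha_i$ for all $i$, which holds for every marginally calibrated predictor. Define
\[ \mathcal{E}_i(f):=\E\left(\sqrt{f_i(X)}-\sqrt{\mathbb{P}(Y=i\mid f(X))}\right)^2. \]
These quantities all vanish exactly when $f$ is canonically calibrated. MLLS maximizes $\sum_t\log\sum_i\beta_i\alpha_i^{-1}f_i(X_t)$, and we define $(m,\tau)$-MLEs from this criterion as before. The separation constant becomes
\[ \Delta^*(f):=\inf\left\{\E\Big|\sum_iv_i\alpha_i^{-1}f_i(X)\Big|:\ \|v\|_1=1,\ \sum_iv_i=0\right\}. \]

\subsection{Results}

\begin{coro}\label{coro:B}
Let Assumption \ref{hyp:feedback} hold and let $\xi>0$. With probability at least $1-e^{-\xi}$, for all $n\geq k$ and every $(m,\tau)$-MLE $\hat\beta$ at time $n$,
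\[ \Delta^*(f)^2\|\hat\beta-\beta^*_n\|_1^2\leq C\left(\sum_{i=1}^k\frac{\beta^*_{n,i}}{\alpha_i}\mathcal{E}_i(f)+\frac{m+\tau+kL(n/k)+\xi}{n}\right). \]
If $n$ is fixed and there is no feedback, $L(n/k)$ can be replaced by $1$.
\end{coro}

See Section \ref{sec:proof_B} for the proof. The calibration result \cite[Theorem 4.15]{lecestre} is derived from the calibration of product predictors, which uses independence. We instead treat $f(X_t)$ as the observation, as in \cite{garg}. The labels may react to the full covariates, and not only to the predictions. For the Bayes predictor, MLLS is the MLE of Setting A and $\Delta^*(f)=\Delta^*$. Theorem \ref{th:l1} therefore shows that the factor $L(n/k)$ cannot be removed when $k\geq3$.

\section{Conclusion}

MLLS does not need independent observations. As long as each label produces its covariates in the same way, it recovers the realized label frequencies, and it remains robust to misspecification, miscalibration and adversarial contamination. Dependence among the labels does not change the rate, while dependence of the labels on past covariates costs a factor $\log\log(n/k)$ in squared error. Every estimator pays this factor in Hellinger distance. In $\ell_1$-distance it can be avoided, but with three or more labels maximum likelihood does not avoid it.

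\appendix

\section{Proofs of Section \ref{sec:A}}

Inequalities between vectors are coordinatewise, and ratios $p_v/p_w$ are set to $0$ outside $\X_0$. We put
\[ S_n:=\sum_{t=1}^nP_t,\qquad Z_n(g):=S_n(g)-\sum_{t=1}^ng(X_t). \]
For finite measures, let $H^2(A,B)=\int(\sqrt{\mathrm{d}A}-\sqrt{\mathrm{d}B})^2$. A vector $u\in\R_+^k$ in an argument of $H$ stands for $P_u$. Thus $H^2(n\beta,n\beta')=2nh^2(P_\beta,P_{\beta'})$ and $H^2(S_n,n\beta)=2nh^2(\overline{P}_n,P_\beta)$. The function $H$ is a distance on measures, $H^2$ is jointly convex, and
\begin{equation}\label{eq:contract}
H^2(z+\eta u,z+\eta u')\leq\eta H^2(u,u')\qquad\text{for all }z,u,u'\in\R_+^k,\ \eta>0,
\end{equation}
because adding a nonnegative number to $x$ and $y$ cannot increase $|\sqrt x-\sqrt y|$.

The next lemma contains the probabilistic part of Theorem \ref{th:main}. Its proof is deferred to Section \ref{sec:proof_basic}.

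\begin{lemma}\label{lem:basic}
Let $\nu$ be a probability distribution on $\mathbb{Z}^k$ and let $\xi>0$. On an event of probability at least $1-e^{-\xi}$, for all $n\geq1$, all $m,\tau\geq0$, every $(m,\tau)$-MLE $\hat\beta$ at time $n$ and all $b\in(0,\infty)^k$ with $\|b\|_1\geq n$,
\[ H^2(b,n\hat\beta)\leq41H^2(S_n,b)+16m+8\tau+2^{14}\left(4k+\log\frac1{\nu(\sigma(b+n\hat\beta))}+\xi\right). \]
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof_main}

\emph{Choice of $\nu$.} Let $\eta=2^{-10}$. For $j\in\N^k$ and an integer $l\geq1$, put $a=(2^{j_i})_{i\in[k]}$, $r=2^{17}l$ and
\[ K_{j,l}:=\left\{y\in\R_+^k:\ \|y\|_1\geq2\|a\|_1-k,\ H^2(2a,y)\leq r\right\}. \]
This set is convex, closed and contains $2a$. It is bounded because $H(2a,y)\geq\sqrt{\|y\|_1}-\sqrt{2\|a\|_1}$. Hence $\prod_iy_i$ attains its maximum over $K_{j,l}$ at a point $\gamma=\gamma^{j,l}$ with positive coordinates. The first order condition for $\sum_i\log y_i$ gives
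\begin{equation}\label{eq:center}
\sum_{i=1}^k\frac{y_i}{\gamma_i}\leq k\qquad\text{for all }y\in K_{j,l}.
\end{equation}
Let $\nu_{j,l}$ be the probability distribution with mass $2^{-k-\|d\|_1}$ at $\sigma(\eta\gamma)+d$ for each $d\in\N^k$. We work on the event of Lemma \ref{lem:basic} for the deterministic distribution
\[ \nu:=\sum_{j\in\N^k}\sum_{l\geq1}\pi(j)2^{-l}\nu_{j,l}. \]

\emph{Choice of the comparison vector.} Fix $n$, $\hat\beta$ and $\beta$. Let $b=\one+n\beta$, $j=\sigma(b)$ and $D=H^2(b,n\hat\beta)$. We may assume that $\pi(j)>0$. Take $l=\lfloor2^{-17}D\rfloor+1$, and let $a,r,\gamma$ correspond to $(j,l)$. Then $a\leq b\leq2a$ and $D\leq r\leq D+2^{17}$. Define
\[ y:=n\hat\beta+(2a-b),\qquad b':=(b-2\eta a)+\eta\gamma. \]
We have $\|y\|_1=2\|a\|_1-k$, and $H^2(2a,y)\leq D$ by (\ref{eq:contract}), so $y\in K_{j,l}$. Since $b-2\eta a\geq0$, we also have
\[ b'\geq\eta\gamma,\qquad\|b'\|_1\geq n+k-\eta k\geq n,\qquad H^2(b,b')\leq\eta H^2(2a,\gamma)\leq\eta r, \]
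where the last bound uses (\ref{eq:contract}) again.

The vector $w=b'+n\hat\beta$ satisfies $\eta\gamma\leq w\leq2a+\eta\gamma+y$. Applying (\ref{eq:center}) to $2a$ and to $y$ gives $\sum_iw_i/\gamma_i\leq3k$. Therefore $d=\sigma(w)-\sigma(\eta\gamma)$ belongs to $\N^k$, and by Jensen's inequality
\[ \|d\|_1\leq k+\sum_{i=1}^k\log_2\frac{w_i}{\eta\gamma_i}\leq k+k\log_2\frac3\eta. \]
It follows that
\[ \log\frac1{\nu(\sigma(w))}\leq\log\frac1{\pi(j)}+l\log2+k\log\frac{12}\eta\leq\log\frac1{\pi(j)}+l+10k. \]

\emph{Conclusion.} Write $\Gamma=\log(1/\pi(j))+\xi$. We have $D\leq2\eta r+2H^2(b',n\hat\beta)$ and $H^2(S_n,b')\leq2H^2(S_n,b)+2\eta r$. Lemma \ref{lem:basic} applied to $b'$ then gives
\[ D\leq166\eta r+2^{15}l+164H^2(S_n,b)+32m+16\tau+2^{15}(14k+\Gamma). \]
The first two terms add up to at most $r/2\leq D/2+2^{16}$. As $k\geq2$, we obtain
\[ D\leq328H^2(S_n,b)+64m+32\tau+2^{16}(15k+\Gamma). \]
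Finally, (\ref{eq:contract}) gives $H^2(n\beta,b)\leq H^2(0,\one)=k$. Thus $H^2(S_n,b)\leq2H^2(S_n,n\beta)+2k$ and
\[ H^2(n\beta,n\hat\beta)\leq2k+2D\leq1312H^2(S_n,n\beta)+1314k+128m+64\tau+2^{17}(15k+\Gamma). \]
Dividing by $2n$ proves the theorem.

\subsection{Proof of Corollary \ref{coro:A}}\label{sec:proof_coro}

We apply Theorem \ref{th:main} with $\beta=\beta^*_n$. By convexity, $h^2(\overline{P}_n,P_{\beta^*_n})\leq\sum_i\beta^*_{n,i}h^2(Q^*_i,Q_i)$.

For the first claim, take $\pi(j)=\prod_i[(j_i+1)(j_i+2)]^{-1}$. By concavity of $L$,
\[ \log\frac1{\pi(\sigma(\one+n\beta))}\leq2\sum_{i=1}^kL(n\beta_i)\leq2kL(n/k). \]
For the second claim, condition on $(Y_1,\dots,Y_n)$. Then $\beta^*_n$ is deterministic, and we take for $\pi$ the Dirac mass at $\sigma(\one+n\beta^*_n)$. For the third, take for $\pi$ the distribution of $\sigma(\one+n\beta^*_n)$. The random variable
\[ 2^{-16}nh^2(P_{\beta^*_n},P_{\hat\beta})-16k+\log\pi(\sigma(\one+n\beta^*_n)) \]
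exceeds each $\xi>0$ with probability at most $e^{-\xi}$, so its expectation is at most 1.

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:proof_lower}

Let $M=\lfloor n/(k-1)\rfloor$. Split the first $(k-1)M$ times into consecutive blocks of length $M$, indexed by $i=2,\dots,k$. At all later times put $(Y_t,X_t)=(1,1)$. The blocks are generated independently as follows.

In block $i$, let $\varepsilon_1,\dots,\varepsilon_M$ be i.i.d.\ and uniform on $\{-1,0,1\}$, and let $W_s=\varepsilon_1+\dots+\varepsilon_s$. Let $T\in[M]$ be a stopping time, chosen below, that is invariant under $\varepsilon\mapsto-\varepsilon$. At step $s\leq T$ of the block, set
\[ (Y,X)=(i,i)\ \text{ if }\varepsilon_s=0,\qquad(Y,X)=(i,1)\ \text{ if }\varepsilon_s=1,\qquad(Y,X)=(1,1)\ \text{ if }\varepsilon_s=-1. \]
At steps $s>T$, set $(Y,X)=(1,1)$. The event $\{s\leq T\}$ is determined by the earlier pairs. Given these pairs and $Y=i$, the covariate is uniform on $\{1,i\}$, and given $Y=1$ it equals 1. So Assumption \ref{hyp:feedback} holds.

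The count of label $i$ is $N_i=\#\{s\leq T:\varepsilon_s\geq0\}$. Changing $\varepsilon$ to $-\varepsilon$ in block $i$ preserves the distribution of the process and leaves every covariate unchanged. It replaces $N_i$ by $N'_i=N_i-W_T$, and both counts lie in $[0,T]$. Consequently, for every estimator,
\[ \E\left(\sqrt{n\tilde\beta_i}-\sqrt{N_i}\right)^2\geq\frac14\E\left(\sqrt{N_i}-\sqrt{N'_i}\right)^2\geq\frac1{16}\E\frac{W_T^2}{T},\qquad\E|n\tilde\beta_i-N_i|\geq\frac12\E|W_T|. \]
Since $P_\beta(\{i\})=\beta_i/2$ for $i\geq2$, summing over the blocks gives
\begin{equation}\label{eq:lower}
\E\,h^2(P_{\beta^*_n},P_{\tilde\beta})\geq\frac{k-1}{64n}\E\frac{W_T^2}{T},\qquad\E\|\tilde\beta-\beta^*_n\|_1\geq\frac{k-1}{2n}\E|W_T|.
\end{equation}

By the Darling--Erd\H{o}s theorem \cite{darling}, if a random walk has i.i.d.\ bounded centered steps of variance $v>0$, then $\max_{s\leq M}W_s/\sqrt{2vs\log\log M}\to1$ in probability. Here $v=2/3$. Hence there is a universal $M_0\geq16$ such that
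\[ \mathbb{P}(\exists s\leq M:\ W_s^2\geq\Lambda s)\geq1/2 \]
for $M\geq M_0$ and $\Lambda=\log\log M$. For $M<M_0$ the same inequality holds with $\Lambda=1$, by considering $s=1$. In both cases $\Lambda\geq cL(n/k)$. Let $T$ be the first $s\in[M]$ with $W_s^2\geq\Lambda s$, and $T=M$ if there is none. Then $\E[W_T^2/T]\geq\Lambda/2$, and (\ref{eq:lower}) proves the first claim.

For the second claim take $T=M$. The pairs $(Y_t,X_t)$ are then independent, so there is no feedback. H\"older's inequality gives $\E|W_M|\geq(\E W_M^2)^{3/2}(\E W_M^4)^{-1/2}\geq c\sqrt M$, and (\ref{eq:lower}) applies again.

\subsection{Proof of Theorem \ref{th:l1}}\label{sec:proof_l1}

In the first two claims we may assume that $\Delta^*>0$.

\subsubsection*{First claim}

Equip $\{v\in\R^k:\sum_iv_i=0\}$ with the norm $\|v\|=\int|p_v|\dmu$. Let $\mathcal{U}$ be a $1/2$-net of its unit sphere with at most $5^{k-1}$ points, and let $\phi_u=\mathrm{sign}(p_u)$ for $u\in\mathcal{U}$. If $\|v\|=1$ and $\|u-v\|\leq1/2$, then $\int\phi_up_v\dmu\geq1/2$. Hence $\|v\|\leq2\max_u|\int\phi_up_v\dmu|$ for all $v$ in this space. Let $\tilde\beta$ minimize
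\[ G(\beta):=\max_{u\in\mathcal{U}}\Big|P_\beta(\phi_u)-\frac1n\sum_{t=1}^n\phi_u(X_t)\Big| \]
over $\W$. Then $\Delta^*\|\tilde\beta-\beta^*_n\|_1\leq4G(\beta^*_n)=4n^{-1}\max_u|Z_n(\phi_u)|$. By the Azuma--Hoeffding inequality and a union bound, $\max_u|Z_n(\phi_u)|^2\leq2n(k\log5+\xi)$ with probability at least $1-e^{-\xi}$.

\subsubsection*{Second claim}

For $x\in(0,1]$ define, on $\X_0$,
\[ s_x:=\frac{q_2-q_1}{q_1+xq_2},\qquad I(x):=\int_{\X_0}\frac{(q_2-q_1)^2}{q_1+xq_2}\dmu. \]
Both $|s_x|$ and $I(x)$ are nonincreasing in $x$. We have $I(x/2)\leq2I(x)$, and $I(1)\geq2(\Delta^*)^2$ by the Cauchy--Schwarz inequality. Comparing integrands also gives, for $x\leq1/2$,
\begin{equation}\label{eq:telescope}
Q_1(s_x^2)\leq I(x),\qquad xQ_2(s_x^2)\leq2\left(I(x)-I(2x)\right).
\end{equation}

Let $\theta=\beta^*_{n,2}-\hat\beta_2$, $N_i=n\beta^*_{n,i}$ and $w=n\beta^*_n+n\hat\beta$. By symmetry, it suffices to bound the expectation of $\theta^2$ on the event $\Omega=\{\theta\neq0,\ w_2\leq w_1\}$. On $\Omega$ both coordinates of $w$ are positive, and $x=w_2/w_1$ satisfies $N_2\leq w_2\leq2nx$. Apply Lemma \ref{lem:likelihood} with $b=n\beta^*_n$. Here $P_b=S_n$, $\psi=n\theta s_x/w_1$ and $V=n^2\theta^2I(x)/w_1$, so
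\begin{equation}\label{eq:theta}
|\theta|\leq\frac{2|Z_n(s_x)|}{nI(x)}.
\end{equation}

We may assume that the two labels alternate after time $n$. The successive covariates with label $i$ then form an i.i.d.\ sequence $(U^i_l)_{l\geq1}$ with distribution $Q_i$. Indeed, the event that the $l$-th of them occurs at time $t$ belongs to $\mathcal{F}_{t-1}$. We use the following maximal inequality. If $\mathcal{G}$ is a pointwise measurable VC-subgraph class of universally bounded index with envelope $F$, then
\[ \E\max_{N\leq N_0}\sup_{g\in\mathcal{G}}\Big|\sum_{l\leq N}\left(g(U^i_l)-Q_i(g)\right)\Big|^2\leq CN_0\,Q_i(F^2). \]
This follows from \cite[Theorems 2.6.7 and 2.14.1]{vw} and Doob's $L^2$ inequality. It applies to $\{s_x:x\in[x',x'']\}$ with $F=|s_{x'}|$, because the subgraphs $\{q_2-q_1-yq_1-xyq_2>0\}$ are positivity sets of a two-dimensional space of functions.

Let $x_j=2^{-j}$ and, with $\sup\emptyset=0$,
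\[ T_j:=\sup\{|Z_n(s_x)|:\ x\in[x_j,1],\ N_2\leq2nx\},\qquad j\geq1. \]
Split $Z_n$ according to the label. For label 1, use the maximal inequality on $[x_j,1]$ with $N_0=n$. For label 2, use it on each $[x_l,x_{l-1}]$, $1\leq l\leq j$, with $N_0=4nx_l$. By (\ref{eq:telescope}) the resulting sum telescopes:
\[ \E T_j^2\leq Cn\Big(Q_1(s_{x_j}^2)+\sum_{l=1}^jx_lQ_2(s_{x_l}^2)\Big)\leq3Cn\,I(x_j). \]
For $r\in\N$, let $\mathcal{J}_r$ be the set of $j\geq1$ with $2^r\leq I(x_j)/I(1)<2^{r+1}$. Since $T_j$ is nondecreasing in $j$, monotone convergence gives $\E\sup_{j\in\mathcal{J}_r}T_j^2\leq6Cn2^rI(1)$. On $\Omega$, (\ref{eq:theta}) gives $|\theta|\leq4T_j/(nI(x_j))$ for the index $j$ such that $x\in(x_j,x_{j-1}]$. Hence
\[ \E[\theta^2;\Omega]\leq\sum_{r\geq0}\frac{96C}{n2^rI(1)}\leq\frac{96C}{n(\Delta^*)^2}. \]
Since $\|\hat\beta-\beta^*_n\|_1=2|\theta|$, the claim follows.

\subsubsection*{Third claim}

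We first treat three labels and a sample of size $M$. Limits are taken as $M\to\infty$.

\emph{The distributions.} Let $\kappa=41$, $J=\lfloor\frac18\log_\kappa M\rfloor$ and $a_j=\kappa^{j-2J}$ for $j\in[J]$. The covariate space is $[J]\cup\{o_1,o_2,o_3\}$, with the counting measure. For $j\in[J]$ put
\[ q_1(j)=a_j^2,\qquad q_2(j)=a_j,\qquad q_3(j)=\kappa^ja_j^2. \]
The distribution $Q_1$ puts mass $1/2$ on $o_2$ and its remaining mass on $o_1$. For $i=2,3$, the remaining mass of $Q_i$ is on $o_i$. Since $\kappa^ja_j\leq1$ and $\sum_ja_j\to0$, for large $M$ we have
\begin{equation}\label{eq:dominate}
q_1\leq q_2\quad\text{and}\quad q_3\leq q_2\qquad\text{on }\{q_2>0\}=[J]\cup\{o_2\}.
\end{equation}
In total variation, the three distributions approach $(\delta_{o_1}+\delta_{o_2})/2$, $\delta_{o_2}$ and $\delta_{o_3}$. Moreover $|v_1|/2+|v_1/2+v_2|+|v_3|\geq\|v\|_1/3$. So for large $M$,
\begin{equation}\label{eq:sep}
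\int|p_v|\dmu\geq\|v\|_1/4\qquad\text{for all }v\in\R^3.
\end{equation}

\emph{The labels.} The first $M_1=\lfloor M/2\rfloor$ labels equal 1. Let $B_x$ count the occurrences of $x$ in this first phase, put
\[ \zeta_j:=\frac{B_j-M_1a_j^2}{a_j\sqrt{M_1}},\qquad j\in[J], \]
and let $j^*$ be the smallest maximizer of $\zeta_j$. The second phase consists of $\lceil Ma_{j^*}\rceil$ labels equal to 2, then $\lceil M\kappa^{-j^*}\rceil$ labels equal to 3, then labels equal to 1. For large $M$, the realized frequencies $\beta$ satisfy
\[ 1/2\leq\beta_1\leq1,\qquad a_{j^*}\leq\beta_2\leq2a_{j^*},\qquad\kappa^{-j^*}\leq\beta_3\leq2\kappa^{-j^*}. \]

We have $M_1a_j^2\geq\sqrt M/3$ and $a_j\leq\kappa^{-J}$. By the Berry--Esseen theorem, the distribution function of $\zeta_j$ is therefore within $o(1/J)$ of the standard normal one, $\Phi$, uniformly in $j$. Multinomial counts satisfy $\mathbb{P}(B_j\leq t_j\text{ for all }j)\leq\prod_j\mathbb{P}(B_j\leq t_j)$ \cite{mallows}, and $J(1-\Phi(\sqrt{\log J}))\to\infty$. Together with a union bound, this shows that, with probability tending to one,
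\begin{equation}\label{eq:extreme}
\zeta_{j^*}\geq\sqrt{\log J}\qquad\text{and}\qquad\max_j|\zeta_j|\leq2\sqrt{\log J}.
\end{equation}

\emph{Reduction to a score.} Let $s=q_2/p_\beta$. Optimality of $\hat\beta$ in the direction of the second vertex of the simplex gives $\sum_t(q_2/p_{\hat\beta})(X_t)\leq M$. By convexity, $1/p_{\hat\beta}\geq1/p_\beta-(p_{\hat\beta}-p_\beta)/p_\beta^2$. Combining these two inequalities with (\ref{eq:dominate}), we get
\begin{equation}\label{eq:score}
\sum_{t=1}^Ms(X_t)-M\leq\|\hat\beta-\beta\|_1\sum_{t=1}^Ms(X_t)^2.
\end{equation}
We have $s(o_1)=s(o_3)=0$, $s(o_2)\leq4$ and $s(j)=\omega_j/a_j$, where $\omega_j=(\beta_1+\beta_2/a_j+\beta_3\kappa^j)^{-1}$. These weights satisfy $\omega_{j^*}\geq1/5$ and $\omega_j\leq\kappa^{-|j-j^*|}$. In particular,
\[ \sum_{j\neq j^*}\omega_j\leq\frac1{20},\qquad P_\beta(s^2)\leq\sum_j\omega_j+4\leq6. \]

\emph{The two sides of (\ref{eq:score}).} Since $\sum_tQ_{Y_t}(s)=MP_\beta(s)=M$, the left-hand side equals
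\[ \sqrt{M_1}\sum_{j=1}^J\omega_j\zeta_j+s(o_2)\left(B_{o_2}-\frac{M_1}2\right)+\sum_{t>M_1}\left(s(X_t)-Q_{Y_t}(s)\right). \]
On (\ref{eq:extreme}), the first term is at least $\sqrt{M_1\log J}/10$. The second is $O_{\mathbb{P}}(\sqrt M)$. Given the first phase, the third is centered with variance at most $MP_\beta(s^2)\leq6M$. So the left-hand side of (\ref{eq:score}) is at least $\sqrt{M\log J}/20$ with probability tending to one.

On (\ref{eq:extreme}) and for large $M$, we have $B_x\leq2M_1q_1(x)$ whenever $s(x)>0$. The first phase thus contributes at most $2M_1Q_1(s^2)\leq12M$ to $\sum_ts(X_t)^2$. By Markov's inequality, the second phase contributes at most $48M$ with probability at least $7/8$. For all large $M$, it follows that $\|\hat\beta-\beta\|_1\geq\sqrt{(\log J)/M}/1200$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:three}
\E\|\hat\beta-\beta\|_1\geq c\sqrt{L(M)/M}.
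\end{equation}

\emph{General $k$.} Run $g=\lfloor k/3\rfloor$ copies of this construction in succession, with disjoint labels and disjoint covariate spaces. Their sample sizes $n_1,\dots,n_g$ belong to $\{\lfloor n/g\rfloor,\lceil n/g\rceil\}$ and sum to $n$. Any remaining label has a Dirac mass at a new point as its distribution and is never used. By (\ref{eq:sep}), $\Delta^*\geq1/4$. As the supports are disjoint, every MLE gives total weight $n_l/n$ to copy $l$, and its normalized restriction to that copy is an MLE for it. For $n\geq Ck$, (\ref{eq:three}) gives
\[ \E\|\hat\beta-\beta^*_n\|_1\geq\frac cn\sum_{l=1}^g\sqrt{n_lL(n_l)}\geq\frac c5\sqrt{kL(n/k)/n}, \]
since $g\geq k/5$ and $n_l\geq n/k$.

\section{Proofs of Section \ref{sec:B}}

\subsection{Proof of Corollary \ref{coro:B}}\label{sec:proof_B}

Let $\mu$ be the source distribution of $f(X)$ on $\W$. The functions $q_i(u)=u_i/\alpha_i$ are densities of probability distributions $Q_i$ with respect to $\mu$. MLLS is the MLE for these densities and the observations $f(X_t)$, and their separation constant is $\Delta^*(f)$.

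Let $R_i$ be the image of $Q^*_i$ under $f$. The process $(f(X_t))_t$ satisfies Assumption \ref{hyp:feedback} with $R_i$ in place of $Q^*_i$, for the same filtration. By Bayes' formula, $R_i$ has density $u\mapsto\mathbb{P}(Y=i\mid f(X)=u)/\alpha_i$ with respect to $\mu$. Therefore $h^2(R_i,Q_i)=\mathcal{E}_i(f)/(2\alpha_i)$, and the result follows from Corollary \ref{coro:A} and (\ref{eq:l1h}).

\section{Auxiliary results}

\subsection{A likelihood inequality}

The following deterministic bound is a version of the basic inequality for convex models \cite{geer}.

\begin{lemma}\label{lem:likelihood}
Let $\hat\beta$ be an $(m,\tau)$-MLE at time $n$. Let $b\in\R_+^k$ satisfy $\|b\|_1\geq n$, and assume that $w=b+n\hat\beta$ has positive coordinates. Put $v=b-n\hat\beta$, $\psi=p_v/p_w$ and $V=P_w(\psi^2)$. Then $H^2(b,n\hat\beta)\leq V$ and
\[ P_b(\psi)-\sum_{t=1}^n\psi(X_t)\geq\frac V2-2m-\tau. \]
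\end{lemma}

\begin{proof}
The first claim follows from $(\sqrt x-\sqrt y)^2\leq(x-y)^2/(x+y)$. Since $b=(w+v)/2$, we have $P_b(\psi)=(\|b\|_1-n)/2+V/2$.

Let $\mathbf{x}$ be the sample from which $\hat\beta$ is computed, and let $n'\leq n$ be the number of its points in $\X_0$. At these points $p_{\hat\beta}>0$ and $\psi\leq-\log(1-\psi)=\log(p_w/(2np_{\hat\beta}))$. As $\|w\|_1=\|b\|_1+n\geq2n$,
\[ \sum_{t=1}^n\psi(x_t)\leq\ell\left(\mathbf{x},\frac w{\|w\|_1}\right)-\ell(\mathbf{x},\hat\beta)+n'\log\frac{\|w\|_1}{2n}\leq\tau+\frac{\|b\|_1-n}2. \]
Since $|\psi|\leq1$, replacing $\mathbf{x}$ by $(X_1,\dots,X_n)$ changes the sum by at most $2m$.
\end{proof}

\subsection{A uniform martingale inequality for ratios}

For $a\in(0,\infty)^k$ and $\rho>0$, define
\[ K(a,\rho):=\left\{v\in\R^k:\ |v_i|\leq2a_i\text{ for all }i,\ P_a\left((p_v/p_a)^2\right)\leq\rho\right\}. \]
Let $\mathcal{G}(a,\rho)$ be the set of measurable functions $g:\X\to[-8,8]$ with $P_a(g^2)\leq16\rho$.

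\begin{lemma}\label{lem:martingale}
Let $0<\lambda\leq1/8$ and $\xi>0$. On an event of probability at least $1-e^{-\xi}$, for all $n\geq1$, all $v\in K(a,\rho)$ and all $w$ with $a\leq w\leq2a$,
\[ Z_n(p_v/p_w)\leq\lambda\sup_{g\in\mathcal{G}(a,\rho)}S_n(g^2)+\frac{k\log8+\xi}\lambda. \]
\end{lemma}

\begin{proof}
The set $K=K(a,\rho)$ is compact, convex and symmetric, and it contains a neighborhood of $0$. Let $\mathbb{D}\subset\mathbb{C}^k$ be the product of the discs with centers $3a_i/2$ and radii $a_i$. For $(u,z)\in2K\times\mathbb{D}$, define $g_{u,z}=\mathrm{Re}(p_u/p_z)$. Since $|p_z|\geq\mathrm{Re}\,p_z\geq p_a/2$, we have $|g_{u,z}|\leq2|p_u|/p_a$. Hence $g_{u,z}\in\mathcal{G}(a,\rho)$.

For $g\in\mathcal{G}(a,\rho)$, the inequality $e^x\leq1+x+x^2$, valid for $|x|\leq1$, gives $P_t(e^{-\lambda g})\leq\exp(-\lambda P_t(g)+\lambda^2P_t(g^2))$. Therefore
\[ E_n(u,z):=\exp\left(\lambda Z_n(g_{u,z})-\lambda^2S_n(g_{u,z}^2)\right) \]
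is a nonnegative supermartingale starting at 1. So is its average under the uniform distribution on $2K\times\mathbb{D}$. By Ville's inequality, with probability at least $1-e^{-\xi}$ this average is at most $e^\xi$ for all $n$. We work on that event.

Fix $v$ and $w$ as in the statement. Let $\mathbb{D}_w$ be the product of the discs with centers $w_i$ and radii $a_i/2$, and let $\Theta$ be the uniform distribution on $(v+K)\times\mathbb{D}_w$. This set is contained in $2K\times\mathbb{D}$ and occupies a fraction $2^{-k}4^{-k}$ of its volume. Thus $\int E_n\,\mathrm{d}\Theta\leq8^ke^\xi$, and Jensen's inequality yields
\[ \lambda\int Z_n(g_{u,z})\,\mathrm{d}\Theta\leq\lambda^2\sup_{g\in\mathcal{G}(a,\rho)}S_n(g^2)+k\log8+\xi. \]

It remains to identify the left-hand side. For $x\in\X_0$, the map $z\mapsto1/p_z(x)$ is holomorphic where all coordinates of $z$ have positive real part. By the mean value property in each coordinate, its average over $\mathbb{D}_w$ is $1/p_w(x)$. By symmetry of $K$, the average of $p_u(x)$ over $u\in v+K$ is $p_v(x)$. Hence $\int g_{u,z}\,\mathrm{d}\Theta=p_v/p_w$ everywhere on $\X$. By Fubini's theorem, $\int Z_n(g_{u,z})\,\mathrm{d}\Theta=Z_n(p_v/p_w)$.
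\end{proof}

\subsection{Proof of Lemma \ref{lem:basic}}\label{sec:proof_basic}

Let $\lambda=2^{-11}$. For each $j\in\mathbb{Z}^k$ with $\nu(j)>0$ and each integer $l\geq1$, apply Lemma \ref{lem:martingale} with $a=(2^{j_i})_i$, $\rho=2^{16}l$, and with $\xi+\log(1/\nu(j))+l\log2$ in place of $\xi$. All these events hold simultaneously with probability at least $1-e^{-\xi}$.

Fix $n$, $\hat\beta$ and $b$, take $v,w,\psi,V$ from Lemma \ref{lem:likelihood}, and write $\delta=H(S_n,b)$. Let $s$ and $p$ be densities of $S_n$ and $P_b$ with respect to a common measure. We have
\[ |s-p|\leq2\sqrt p\,|\sqrt s-\sqrt p|+(\sqrt s-\sqrt p)^2,\qquad s\leq2p+2(\sqrt s-\sqrt p)^2. \]
Since $|\psi|\leq1$ and $P_b(\psi^2)\leq V$, the first inequality and the Cauchy--Schwarz inequality give
\[ |S_n(\psi)-P_b(\psi)|\leq2\delta\sqrt V+\delta^2\leq V/4+5\delta^2. \]
By Lemma \ref{lem:likelihood},
\begin{equation}\label{eq:Zlower}
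Z_n(\psi)\geq V/4-5\delta^2-2m-\tau.
\end{equation}

Take $j=\sigma(w)$. We may assume that $\nu(j)>0$, since otherwise there is nothing to prove. Take $l=\lfloor2^{-15}V\rfloor+1$. The corresponding $a$ and $\rho$ satisfy $a\leq w\leq2a$ and $2V\leq\rho\leq2V+2^{16}$. Moreover $|v_i|\leq w_i\leq2a_i$ and $P_a((p_v/p_a)^2)\leq2V$, so $v\in K(a,\rho)$. Since $b\leq2a$, every $g\in\mathcal{G}(a,\rho)$ satisfies
\[ S_n(g^2)\leq2P_b(g^2)+128\delta^2\leq64\rho+128\delta^2. \]
Lemma \ref{lem:martingale} and the identity $2^{11}l=\rho/32$ now give
\begin{align*}
Z_n(\psi)&\leq\frac\rho{16}+\frac{\delta^2}{16}+2^{11}\left(k\log8+\log\frac1{\nu(j)}+\xi\right)\\
&\leq\frac V8+\frac{\delta^2}{16}+2^{11}\left(2+k\log8+\log\frac1{\nu(j)}+\xi\right).
\end{align*}
Comparing with (\ref{eq:Zlower}) and using $2+k\log8\leq4k$, we obtain
\[ V\leq41\delta^2+16m+8\tau+2^{14}\left(4k+\log\frac1{\nu(j)}+\xi\right). \]
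Since $H^2(b,n\hat\beta)\leq V$, the lemma follows.

\end{document}
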